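# Solving Convex Extensive-Form Games without Sufficient Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

McMahan and Gordon showed that zero-sum convex extensive-form games with sufficient recall can be solved by linear programming. We extend their theorem to games without sufficient recall. The cost is governed by a parameter $k$, the *recall width*, which equals 1 exactly when recall is sufficient. For a game of size $L$, a single linear program yields $\varepsilon$-optimal policies in time $(k/\varepsilon)^{O(k)}\,\mathrm{poly}(L)$. The degree of the polynomial is independent of $k$, however deep the game is. On a tree with $n$ nodes the policies use $O(k(\log\log n+\log(1/\varepsilon)))$ bits of memory. We also show that exact solution is NP-hard at width 2 and that, under standard hypotheses, the exponent of $1/\varepsilon$ must grow linearly with $k$.

## Introduction

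Convex extensive-form games (CEFGs), introduced by McMahan & Gordon (2007), are imperfect-information games in which one move may select a point of a polytope, such as an entire MDP policy. The game tree stays small because a move only sets the probabilities of a few successor nodes. The main theorem of McMahan & Gordon turns a two-player zero-sum CEFG into a bilinear convex game of polynomial size, provided that it has *sufficient recall*: a player's own past actions must never affect that player's beliefs about the current node. This excludes games in which the meaning of an observation depends on the action that produced it.

We replace this hypothesis by a parameter. The *recall width* $k$ is, roughly, the number of different sequences of a player's own outcomes that can lead to one information set. For a game with encoding length $L$ and $n$ nodes we prove three things.

1. The game can be solved to accuracy $\varepsilon$ in time $(k/\varepsilon)^{O(k)}\mathrm{poly}(L)$ (Theorem 6). For fixed $k$ this is a fully polynomial approximation scheme. For fixed $\varepsilon$ it is polynomial up to $k=O(\log L/\log\log L)$. For $k=1$ our linear program is the exact one of McMahan & Gordon.
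2. Every policy can be imitated, to within $\varepsilon$ against all opponents, with $O(k(\log\log n+\log(1/\varepsilon)))$ bits of memory (Theorem 5). This extends their result that no memory is needed under sufficient recall.
3. Under standard hypotheses, approximation and an exponent linear in $k$ are both necessary. Unconditionally, so is memory of order $k\log(1/\varepsilon)$ for small $\varepsilon$ (Theorems 7–9).

The main difficulty is depth. A player who tracks beliefs on a grid makes a rounding error at each of $d$ moves. The usual analysis then calls for $(d/\varepsilon)^{\Theta(k)}$ grid points, which is polynomial only for constant $k$. We store sequence weights as short floating-point numbers and round them at random. We then charge the error of each move to the *entropy* of that move. A path through a tree with $n$ nodes has entropy at most $\log_2 n$, whatever its length.

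**Earlier work** The theorem of McMahan & Gordon generalizes the sequence form for extensive-form games (EFGs) with perfect recall (Koller, Megiddo, & von Stengel 1994). To our knowledge it has not previously been extended past sufficient recall.

For finite EFGs, perfect recall has been relaxed in several ways. These include A-loss recall and its spans (Kaneko & Kline 1995; Gimbert, Paul, & Srivathsan 2025), and skew well-formed games, whose error bounds are fixed by the game (Lanctot et al. 2012; Kroer & Sandholm 2016). Closest to our work is the team belief DAG (Zhang, Farina, & Sandholm 2023; Carminati et al. 2026). It extends the sequence form with belief states and has size exponential in a measure of what is forgotten. It is exact because a pure strategy in an EFG has weights 0 and 1, so that beliefs can be enumerated. In a CEFG the weights are fractional, the equivalent EFG may be exponentially large, and Theorem 7 rules out an efficient exact method even at width 2 unless P = NP.

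Belief grids are standard for POMDPs, with a mesh that shrinks as the effective horizon grows (Lovejoy 1991; Even-Dar, Kakade, & Mansour 2005). We borrow Lovejoy's idea of interpolating between grid points to obtain an optimistic model, and the view of a split belief as a signal from Aumann & Maschler (1995). Our registers resemble the counters of Morris (1978), and our program uses the disjunctive formulation of Balas (1979). What we add is the entropy bound that removes the horizon, and a linear program that realizes it for convex action sets against all opponents at once.

**Path planning under an unknown threat** Our running example modifies the adversarial path-planning game of McMahan & Gordon. A planner crosses $d$ acyclic graphs in turn. In each stage he chooses a unit flow $x$, an adversary chooses edge costs $y$ from a polytope, and he pays $x\cdot y$.

Before play begins, the adversary secretly selects one of $k$ threats. Under threat $j$, each stage has a sensor that lies on edge $e$ with probability $a_j(e)$. The planner is therefore caught, and pays a penalty, with probability $a_j\cdot x$. He observes only that he has not yet been caught. The tree has $O(kd)$ nodes, but what survival says about the threat depends on every route taken so far. Sufficient recall fails already for $k=2$. Remarks on this example appear in brackets.

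## Convex Extensive-Form Games

A CEFG is played on a rooted tree with $n\ge 2$ nodes by a minimizer (player 1) and a maximizer (player 2). Either, both or neither may be active at a node. The nodes where player $p$ is active are partitioned into information sets. Each information set $u$ has an action set $X_u$, a nonempty rational polytope given by inequalities. Its corners are the primitive actions, and any other point is played as a lottery over corners with that mean. A finite action set is represented by a probability simplex. An inactive player has the action set $\{1\}$.

If the actions at $s$ are $x$ and $y$, player 1 pays $x^TM^sy$. Unless $s$ is a leaf, play then moves to its child $s'$ with probability
$$f_0^{ss'}\,f_1^{ss'}(x)\,f_2^{ss'}(y).$$
All three factors lie in $[0,1]$. The first is a constant, the others are linear, and an inactive player's factor is 1. Affine functions can be accommodated by adding a constant coordinate.

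We scale payoffs so that the total on every play lies in $[-1,1]$, and we take $0<\varepsilon\le 1/2$. A policy may depend on private randomness and on all of the player's earlier information sets and actions. It is *$\varepsilon$-optimal* if it guarantees the value of the game to within $\varepsilon$.

We make two normalizations, both in polynomial time. First, we delete subtrees entered through an identically zero factor. We rescale each remaining $f_1^{ss'}$ and $f_2^{ss'}$ to have maximum 1, moving the constants into $f_0^{ss'}$. Proportional factors are then equal.

Second, we split each information set according to the list of that player's information sets visited earlier. This changes nothing strategically, since policies may already use that list. Each player's information sets now form a forest, and a play visits each of them at most once.

## Theory of Recall Width

This section defines the width and proves the basic estimate on rounding. We fix a player and omit the player's subscript when possible.

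**Sequences and width** The *outcomes* at $u$ are the distinct functions $o:X_u\to[0,1]$ that occur as the player's factor on edges leaving $u$. The *sequence* $\sigma(s)$ of a node lists the player's pairs (information set, outcome) on the path to $s$. Let $\Sigma(u)=\{\sigma(s):s\in u\}$. McMahan & Gordon (2007, Theorem 6) show that sufficient recall holds if and only if $|\Sigma(u)|=1$ for every $u$.

If $v$ is a child of $u$ in the forest, each member of $\Sigma(v)$ extends some $\sigma\in\Sigma(u)$ by an outcome $o$ at $u$. We write it as $\sigma o$. Call $v$ *ambiguous* if $|\Sigma(v)|>1$. Call an outcome $o$ at $u$ *hidden* if some $\sigma o$ belongs to an ambiguous child of $u$.

The *recall width* is the least $k\ge1$ such that, for both players:

* every information set has at most $k$ sequences;
* every information set whose action set is not a probability simplex has at most $k$ hidden outcomes.

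Thus width 1 is sufficient recall. The width places no limit on the depth, the number of nodes in an information set, or the dimension of the action sets. [In the example, the planner has at most one sequence per threat, and his hidden outcomes are the rescaled functions $1-a_j\cdot x$. The adversary's information sets are singletons. The width is at most $k$.]

**Plans and payoffs** A *plan* assigns a corner $x_u$ to each information set $u$. Once the private randomness of a policy is fixed, its actions can be computed down the forest. Every policy is therefore a distribution over plans.

A plan gives a sequence the weight $w(\sigma)=\prod_{(u,o)\in\sigma}o(x_u)$. Its *realization vector* $r$ has the blocks
$$r(u,\sigma)=w(\sigma)\,x_u,\qquad \sigma\in\Sigma(u).$$
The realization vector of a policy is the average over its plans.

For any vector $r$ of this shape, put $r(s)=r(u,\sigma(s))$ when $s\in u$. If the player is inactive at $s$, put $r(s)=1$ when $\sigma(s)$ is empty, and $r(s)=o(r(u,\sigma))$ when $\sigma(s)=\sigma o$ with $o$ an outcome at $u$. Let $w_0(s)$ be the product of the constants $f_0$ on the path to $s$, and define
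$$\Phi(r_1,r_2)=\sum_s w_0(s)\,r_1(s)^TM^s\,r_2(s).$$
This function is affine in each argument. The next fact is essentially Lemma 2 of McMahan & Gordon.

**Lemma 1.** *Policies with realization vectors $r_1,r_2$ have expected payoff $\Phi(r_1,r_2)$.*

*Proof.* Under two plans, $s$ is reached with probability $w_0(s)w_1(\sigma_1(s))w_2(\sigma_2(s))$. Moreover, $r_p(s)$ is $w_p(\sigma_p(s))$ times the action of $p$ at $s$. This proves the formula for plans. Now average over the players' independent choices of plans. ∎

A policy has *$m$ memory states* if it can be run as follows. It has at most $m$ states at each information set, and one at each root of the forest. At $u$, in state $g$, it draws a corner from a distribution depending on $(u,g)$. On reaching a child $v$, it draws its new state from a distribution depending on $v$, $g$ and that corner. The case $m=1$ gives the reactive policies of McMahan & Gordon.

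**Random rounding** Let $h$ and $\tau$ be the largest integer powers of 2 with
$$h\le \frac{\varepsilon^2}{4\log_2 n},\qquad \tau\le\frac{\varepsilon^2}{4n}.$$
Our grid is
$$\Gamma=\{0\}\cup\{2^{-e}(1+jh):\ 1\le e\le\log_2(1/\tau),\ 0\le j\le 1/h\},$$
with $e$ and $j$ integers. It contains 0 and 1, and $|\Gamma|=O(\varepsilon^{-2}\log n\,\log(n/\varepsilon))$. A *grid interval* $[\gamma^-,\gamma^+]$ joins consecutive grid points. Either it is $[0,\tau]$, or it satisfies $\gamma^+-\gamma^-\le h\gamma^-$.

The next lemma says that a grid point multiplied by a factor near 1 is very cheap to round.

**Lemma 2.** *Let $\gamma\in\Gamma$ and $f\in[0,1]$, with $z=\gamma f>0$. Let $G$ be a random variable with mean $z$, supported on the endpoints of a grid interval. Then*
$$\frac1z\,E\Big[G\ln\frac Gz\Big]\le h\log_2\frac1f+\frac\tau z .$$

*Proof.* Since $\ln t\le t-1$, the left side is at most
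$$\frac{\mathrm{Var}(G)}{z^2}=\frac{(z-\gamma^-)(\gamma^+-z)}{z^2}.$$
This is 0 if $z$ is an endpoint, and at most $\tau/z$ if the interval is $[0,\tau]$. In the remaining case, $z-\gamma^-\le hz$ and $\gamma^+-z\le z$. Also $\gamma^+\le\gamma$, because $\gamma$ is a grid point above $z$. The ratio is therefore at most $h\min(1,1/f-1)$. Finally, $\min(1,t)\le\log_2(1+t)$ for all $t\ge0$. ∎

## From Bounded Width to Convex Games

We now construct for each player a polytope $\widehat{\mathcal W}$ with two properties. It contains every realization vector, and each of its points is close to the realization vector of a policy with little memory.

**States and cells** If $u$ is ambiguous, a *state* at $u$ is a vector $g\in\Gamma^{\Sigma(u)}$. It should be read as an estimate of the sequence weights, up to a common factor. If $u$ is unambiguous, there is a single state, whose one coordinate is 1.

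For each $u$ and state $g$ we choose a family of nonempty polytopes $K\subseteq X_u$, called *cells*, which together contain all corners of $X_u$. We require the following for each cell $K$, each ambiguous child $v$ and each $\sigma o\in\Sigma(v)$: the number $g(\sigma)o(x)$ stays in one designated grid interval as $x$ ranges over $K$. The cells are chosen in one of three ways.

* If $u$ has no hidden outcome, $X_u$ is the only cell.
* Otherwise, if $X_u$ is a probability simplex, each corner is a cell.
* Otherwise, cut $[0,1]$ at the numbers $\gamma/g(\sigma)$, for $\gamma\in\Gamma$ and $g(\sigma)>0$. This gives at most $k|\Gamma|$ closed pieces. A cell confines each hidden outcome $o(x)$ to one piece. There are at most $(k|\Gamma|)^k$ nonempty cells.

For an ambiguous child $v$, let $B(u,g,K,v)$ be the set of corners of the product of the designated intervals. It consists of at most $2^k$ states of $v$. [In the example, a state estimates the planner's probability of having survived under each threat. A cell collects the flows that update these estimates in nearly the same way.]

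**The linear program** For each $(u,g,K)$ we introduce variables
$$(z_{ugK},\alpha_{ugK})\in\{(\alpha x,\alpha):x\in K,\ \alpha\ge0\}.$$
If $K=\{x:Ax\le b\}$, this is the linear condition $Az\le\alpha b$, $\alpha\ge0$. Write $\alpha_{ug}=\sum_K\alpha_{ugK}$.

For each ambiguous child $v$ we add variables $\nu_{ugK}(v,g')\ge0$ for $g'\in B(u,g,K,v)$, and set $\nu_{ugK}(v,g')=0$ for other states $g'$. They must satisfy
$$\sum_{g'}\nu_{ugK}(v,g')=\alpha_{ugK},\qquad \sum_{g'}\nu_{ugK}(v,g')\,g'(\sigma o)=g(\sigma)\,o(z_{ugK})\quad\text{for all }\sigma o\in\Sigma(v).\tag{1}$$
For each information set $v$ and each of its states $g'$, with $u$ the parent of $v$ if there is one, we require
$$\alpha_{vg'}=\begin{cases}1&\text{if }v\text{ is a root},\\ \sum_{g,K}g(\sigma)\,o(z_{ugK})&\text{if }\Sigma(v)=\{\sigma o\},\\ \sum_{g,K}\nu_{ugK}(v,g')&\text{if }v\text{ is ambiguous}.\end{cases}\tag{2}$$
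Let $\widehat{\mathcal W}$ be the image of the feasible set under the linear map
$$\hat r(u,\sigma)=\sum_{g,K}g(\sigma)\,z_{ugK}.$$
States and outcomes take values in $[0,1]$, so induction down the forest gives
$$\sum_g\alpha_{ug}\le1\quad\text{for every }u.\tag{3}$$
In particular, the feasible set is bounded.

**Lemma 3.** *The realization vector of every policy lies in $\widehat{\mathcal W}$.*

*Proof.* By convexity it suffices to treat a plan $(x_u)$. We define the variables down the forest, taking $\alpha_{ug}$ from (2). Put all of $\alpha_{ug}$ on one cell $K$ containing $x_u$, with $z_{ugK}=\alpha_{ug}x_u$.

For an ambiguous child $v$, round the numbers $g(\sigma)o(x_u)$ independently to the endpoints of their designated intervals, preserving their means. Let $\nu_{ugK}(v,\cdot)$ be $\alpha_{ug}$ times the resulting distribution. Then (1) holds.

For either kind of child, (1) and (2) give
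$$\sum_{g'}g'(\sigma o)\,\alpha_{vg'}=o(x_u)\sum_g g(\sigma)\,\alpha_{ug}.$$
By induction $\sum_g g(\sigma)\alpha_{ug}=w(\sigma)$, and so $\hat r(u,\sigma)=w(\sigma)x_u$. ∎

Conversely, a feasible point defines a *rounding policy*. At $u$, in state $g$, it draws a cell $K$ with probability $\alpha_{ugK}/\alpha_{ug}$. It plays the point $x=z_{ugK}/\alpha_{ugK}$ as a lottery over corners of $X_u$. On reaching an ambiguous child $v$, it adopts state $g'$ with probability $\nu_{ugK}(v,g')/\alpha_{ugK}$. Where $\alpha_{ug}=0$ its behavior is arbitrary.

This policy has at most $|\Gamma|^k$ memory states. The cell need not be stored: given $g$ and the corner played, it is independent of the play up to $v$, so it can be redrawn there.

**Lemma 4.** *Let $\kappa$ be the rounding policy of a feasible point of player 1's program, and let $\hat r_1$ be the image of that point. Against any policy of player 2, with realization vector $r_2$, the expected payoff of $\kappa$ is within $\varepsilon$ of $\Phi(\hat r_1,r_2)$. The two are equal if player 1 has no ambiguous information set. The same holds with the players exchanged.*

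*Proof.* By averaging, we may assume that player 2 follows a plan. Let $y_s$ be its action at $s$, and let $\mu(s)=w_0(s)w_2(\sigma_2(s))\le1$. The *record* of a play lists the nodes visited and the states, cells and corners drawn. Let $P$ be the distribution of the record under $\kappa$.

We compare $P$ with a process $Q$ in which the rounding leaks a little information about the true node. The two processes differ in only one kind of step. Suppose that play arrives at a node $t$ of an ambiguous set $v$, with $\sigma(t)=\sigma o$. Suppose also that the state, cell and point at the parent $u$ were $g$, $K$ and $x$. Under $Q$, the new state is $g'$ with probability
$$\frac{\nu_{ugK}(v,g')}{\alpha_{ugK}}\cdot\frac{g'(\sigma o)}{g(\sigma)\,o(x)}.\tag{4}$$
These numbers sum to 1 by (1). We have $o(x)>0$ because $t$ was reached. We have $g(\sigma)>0$ because (4) never selects a state whose coordinate at the true sequence is 0.

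*The payoff under $Q$.* We claim that for every $s\in u$,
$$Q(\text{reach }s\text{ in state }g)=\mu(s)\,g(\sigma(s))\,\alpha_{ug}.\tag{5}$$
In particular, $Q$ never visits a state with $\alpha_{ug}=0$. The claim holds when $u$ is a root.

Suppose that it holds at $u$. Let $t$ be a node whose last proper ancestor with player 1 active is $s\in u$, and write $\sigma(t)=\sigma o$. If $\mu(s)>0$ and the point $x$ is played at $s$, then $t$ is reached with probability $o(x)\mu(t)/\mu(s)$. Hence
$$Q(\text{reach }t\text{ after }g,K\text{ at }u)=\mu(t)\,g(\sigma)\,o(z_{ugK}),\tag{6}$$
and this is trivially true if $\mu(s)=0$.

If $t$ lies in an unambiguous child, summing (6) over $g,K$ gives (5) at $t$, by (2). If $t$ lies in an ambiguous child $v$, the product of (6) and (4) is $\mu(t)g'(\sigma o)\nu_{ugK}(v,g')$. This expression remains correct when $g(\sigma)o(z_{ugK})=0$, since it then vanishes by (1). Summing over $g,K$ again gives (5). This proves the claim.

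By (5), the expected payment at a node $s\in u$ is
$$\mu(s)\sum_{g,K}g(\sigma(s))\,z_{ugK}^TM^sy_s=\mu(s)\,\hat r_1(s)^TM^sy_s.$$
The right side is also correct where player 1 is inactive: this follows from (6), or directly if the sequence is empty. The expected total payoff under $Q$ is therefore exactly $\Phi(\hat r_1,r_2)$. If there is no ambiguous set, then $Q=P$ and we are done.

*The distance from $Q$ to $P$.* The likelihood ratio $Q/P$ of a record is the product of the second factors in (4) along the play. So $\mathrm{KL}(Q\|P)$ is the $Q$-expectation of the sum of their logarithms.

Condition on the record up to an arrival at $t$. Apply Lemma 2 with $\gamma=g(\sigma)$, $f=o(x)$ and $G=g'(\sigma o)$, where $g'$ is distributed as under $P$. The term for $t$ then has conditional $Q$-expectation at most
$$h\log_2\frac1{o(x)}+\frac{\tau}{g(\sigma)\,o(x)}.\tag{7}$$
By (6) and (3), the second part of (7) contributes at most $\tau\mu(t)\sum_{g,K}\alpha_{ugK}\le\tau$ for each $t$. Its total is at most $n\tau$.

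We charge the first part of (7) to the edge by which play left $u$. No edge of a play is charged twice. At an internal node $s$, condition on the record up to the choice of the point $x$, taking $x=1$ if player 1 is inactive. The next node is $s'$ with probability
$$q(s')=f_0^{ss'}f_1^{ss'}(x)f_2^{ss'}(y_s)\le f_1^{ss'}(x).$$
The charge to the edge $(s,s')$ is thus at most $h\log_2(1/q(s'))$.

Let $n_s$ be the number of leaves in the subtree of $s$. The numbers $n_{s'}/n_s$ form a distribution on the children of $s$, so Gibbs' inequality gives
$$\sum_{s'}q(s')\log_2\frac1{q(s')}\le\sum_{s'}q(s')\log_2\frac{n_s}{n_{s'}}.$$
Along any play, the terms $\log_2(n_s/n_{s'})$ telescope to at most $\log_2n$. Therefore
$$\mathrm{KL}(Q\|P)\le h\log_2n+n\tau\le\varepsilon^2/2.$$
Pinsker's inequality gives $\|Q-P\|_1\le\sqrt{2\,\mathrm{KL}(Q\|P)}\le\varepsilon$. The total payoff is a function of the record with values in $[-1,1]$, so its two expectations differ by at most $\varepsilon$. ∎

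Both of our positive results now follow.

**Theorem 5.** *In a CEFG of recall width $k$, for every policy there is a policy with $O(k(\log\log n+\log(1/\varepsilon)))$ bits of memory whose expected payoff differs by at most $\varepsilon$ against every opposing policy.*

*Proof.* Represent the realization vector by a feasible point, using Lemma 3. Its rounding policy needs $k\log_2|\Gamma|$ bits, and has the required payoffs by Lemmas 1 and 4. ∎

**Theorem 6.** *Given a two-player zero-sum CEFG of encoding length $L$ and recall width $k$, one can compute $\varepsilon$-optimal policies for both players, and the value to within $\varepsilon$, in deterministic time*
$$(k/\varepsilon)^{O(k)}\,L^{O(1)}.$$
*The implied constants are absolute, and the policies obey the memory bound of Theorem 5. For $k=1$ the solution is exact and takes time $L^{O(1)}$.*

*Proof.* Compute a saddle point $(\hat r_1,\hat r_2)$ of $\Phi$ on $\widehat{\mathcal W}_1\times\widehat{\mathcal W}_2$, together with feasible points that map to it. Let $\hat V$ be its value. Dualizing the inner optimization makes this a linear program (Koller, Megiddo, & von Stengel 1994).

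Let $\kappa_1,\kappa_2$ be the rounding policies. Every policy of player 2 has $r_2\in\widehat{\mathcal W}_2$ by Lemma 3, so $\Phi(\hat r_1,r_2)\le\hat V$. By Lemma 4, $\kappa_1$ pays at most $\hat V+\varepsilon$ against it. Likewise, $\kappa_2$ always receives at least $\hat V-\varepsilon$. Thus $\hat V$ is within $\varepsilon$ of the value, and both policies are $2\varepsilon$-optimal. We run the construction with $\varepsilon/2$.

Each information set has at most $|\Gamma|^k$ states. Each state has at most $\max(L,(k|\Gamma|)^k)$ cells, and each cell has at most $2^k$ variables $\nu$ per child. All coefficients have length polynomial in $L$ and $\log(1/\varepsilon)$. The program can therefore be built and solved in time
$$(k|\Gamma|)^{O(k)}L^{O(1)}=\Big(\frac{k\log n}{\varepsilon}\Big)^{O(k)}L^{O(1)}.$$
For every positive integer $m$ we have $(\ln n)^m\le m!\,e^{\ln n}\le m^mn$. Taking $m=O(k)$ gives the stated bound.

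If $k=1$, there are no ambiguous sets or hidden outcomes. Each information set has one state and one cell, the program does not involve $\varepsilon$, and Lemma 4 holds with equality. ∎

## Limits on Further Improvement

We first show that approximation is necessary, and that the exponent of $1/\varepsilon$ has the right order. We use a theorem of Abboud et al. (2019). Under the Strong Exponential Time Hypothesis (SETH), Subset Sum with $m$ items and target $T$ cannot be solved in time $T^{1-\delta}2^{o(m)}$ for any $\delta>0$.

**Theorem 7.** *Consider one-player CEFGs with two actions and at most $k$ nodes per information set. For $k=2$, computing the value exactly is NP-hard. Under SETH, for every fixed $k\ge2$ and $\beta>0$, the value cannot be approximated to within $\varepsilon$ in time $(1/\varepsilon)^{(k-1)/2-\beta}\,\mathrm{poly}(L)$.*

*Proof.* Take items $a_1,\dots,a_m\in\{1,\dots,T\}$. Put $\ell=k-1$ and $B=\lfloor T^{1/\ell}\rfloor+1$. Let $d_i\in\{0,\dots,B-1\}^\ell$ be the base-$B$ digits of $a_i$.

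A set $I$ has sum $T$ exactly when $\sum_{i\in I}d_i$ is a vector $t\in\{0,\dots,mB-1\}^\ell$ with $\sum_jt_jB^{j-1}=T$. Since $t_1,\dots,t_{j-1}$ determine $t_j$ modulo $B$, we can list these vectors among at most $m^\ell$ candidates. We build one game for each. Extend $t$ and every $d_i$ by a $k$th coordinate that makes the coordinates sum to zero. Put $\Delta=\ell B$ and $\theta=1/(m\Delta)$.

Chance secretly draws $j\in\{1,\dots,k\}$ uniformly. At stage $i$ the minimizer takes or leaves item $i$. Play continues with probability $e^{-\theta(\Delta+d_{ij})}$ if the item is taken, and with probability $e^{-\theta\Delta}$ if it is left. Otherwise play ends at no cost. Surviving all $m$ stages costs $e^{\theta t_j-1}$. All these numbers lie in $[0,1]$. Taking the set $I$ has expected cost
$$\frac{e^{-2}}k\sum_{j=1}^ke^{-\theta D_j},\qquad\text{where }D=\sum_{i\in I}d_i-t.$$

If $D=0$, the cost is $e^{-2}$. Otherwise, consider the convex function $\varphi(y)=e^{-y}-1+y$. It is nonnegative, vanishes at 0, and is at least $\theta^2/3$ for $|y|\ge\theta$. Since the $D_j$ are integers with sum zero,
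$$\sum_je^{-\theta D_j}=k+\sum_j\varphi(\theta D_j)\ge k+\theta^2/3.$$
The cost is then at least $e^{-2}+\eta$, where $\eta=\theta^2/(24k)$.

Replace each exponential in the game by a rational in $[0,1]$ within $\eta/(8(m+1))$ of it. Every expected cost changes by at most $\eta/8$, and $L=\mathrm{poly}(m,\log T)$. Knowing the value to within $\varepsilon=\eta/8$ thus decides whether some $I$ has $D=0$.

For $k=2$ this is a polynomial reduction. For fixed $k$ we have $1/\varepsilon=O(m^2T^{2/\ell})$, and we may assume $\beta<\ell/2$. The excluded algorithm would solve Subset Sum in time $T^{1-2\beta/\ell}\mathrm{poly}(m,\log T)$. ∎

The next result explains why the width counts hidden outcomes. By the PCP theorem (Arora et al. 1998), for some $c>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $1-c$ of the clauses can be satisfied. The Gap Exponential Time Hypothesis (Dinur 2016; Manurangsi & Raghavendra 2017) asserts that for some $c>0$ this cannot be done in time $2^{o(N)}$ on $N$ variables.

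**Theorem 8.** *For some constant $\varepsilon>0$, approximating the value is NP-hard even if every information set has at most three sequences. Under the Gap Exponential Time Hypothesis, for some constant $\varepsilon>0$ it cannot be done in time $2^{o(k)}\mathrm{poly}(L)$.*

*Proof.* Given $m$ clauses on $N$ variables, a lone maximizer chooses $x\in[0,1]^N$. Let $\lambda_{C,i}(x)$ be the value of the $i$th literal of clause $C$. Play moves to node $(C,i)$ with probability $\lambda_{C,i}(x)/(3m)$, and otherwise ends with payoff 0. The player observes $C$, guesses $i$, and receives 1 for a correct guess.

The value is the maximum over corners $x$ of $\sum_C\max_i\lambda_{C,i}(x)/(3m)$. This is one third of the largest satisfiable fraction of clauses, so accuracy $c/7$ distinguishes the two cases. The hidden outcomes are literals, and hence $k\le\max(3,2N)$. ∎

Finally, the term $k\log(1/\varepsilon)$ in Theorem 5 is necessary, up to a constant factor.

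**Theorem 9.** *For $k\ge2$ and $\varepsilon\le(7k)^{-4}$, there is a CEFG of width at most $k$ in which every $\varepsilon$-optimal policy of player 1 needs at least $\frac12\varepsilon^{-(k-1)/4}$ memory states.*

*Proof.* Put $\ell=k-1$ and $T=\lfloor1/(\ell\sqrt{12\varepsilon})\rfloor\ge\varepsilon^{-1/4}$. Let $A$ be the set of the $T^\ell$ distributions on $\{1,\dots,k\}$ whose first $\ell$ coordinates lie in $\{1,\dots,T\}/(\ell T)$.

At the root, player 1 chooses $a\in A$ and player 2 chooses $y\in[0,1]^A$. The payment is $y_a-\bar y-(1-\|a\|_2^2)$, where $\bar y$ is the mean entry of $y$. Play then moves to node $i$ with probability $a_i$. These $k$ nodes form one information set, where player 1 chooses $a'\in A$ and pays $\|a'-e_i\|_2^2$, with $e_i$ the $i$th unit vector. We divide all payments by 3, so that totals lie in $[-1,1]$.

Against the best $y$, three times the expected payment equals
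$$\mathrm{TV}(a,\text{uniform})+E\|a-a'\|_2^2,$$
where TV is total variation distance. The value is therefore 0. Distinct members of $A$ are at least $1/(\ell T)$ apart. So an $\varepsilon$-optimal policy has $\mathrm{TV}\le1/4$ and $\Pr(a\ne a')\le3\varepsilon(\ell T)^2\le1/4$.

Suppose that it has $m$ memory states. Given the state at the second move, $a$ and $a'$ are independent. Let $S$ contain one most likely value of $a$ for each state. Then
$$\tfrac34\le\Pr(a=a')\le\Pr(a\in S)\le m/T^\ell+\tfrac14,$$
so $m\ge T^\ell/2$. ∎

## Modeling Unknown Outcome Uncertainty in EFGs

McMahan & Gordon apply their theorem to *perturbed* EFGs. At each information set of a perfect-recall EFG, the player selects one of finitely many controls. A known perturbation model then turns that control into a random move, which the player observes.

Theorem 6 allows the model to be unknown. Suppose that chance secretly draws one of $k$ models at the start, so that the players can learn about it only through play.

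**Corollary 10.** *A two-player zero-sum perturbed EFG with $k$ possible models can be solved to accuracy $\varepsilon$ in time $(k/\varepsilon)^{O(k)}$ times a fixed polynomial in the size of the unperturbed game and the models.*

*Proof.* Place $k$ copies of the unperturbed tree below a chance node, and merge the copies of each information set. The action sets are the simplices over the controls. In copy $j$, the factor on an edge is the probability that model $j$ produces the corresponding move. This is linear in the mixed control.

By perfect recall, the nodes of an information set that lie in the same copy have the same sequence. The width is therefore at most $k$. ∎

The games in Theorem 7 have this form, so its lower bounds apply here as well.

## Conclusion and Open Questions

Sufficient recall is the first level of a hierarchy of CEFGs. Every level can be approximately solved by one linear program, with an overhead that depends on the width and the accuracy but not on the depth. Exact solution is NP-hard from the second level on.

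Three gaps remain. The exponent of $1/\varepsilon$ is determined only up to a constant factor. At constant accuracy, our upper bound is $2^{O(k\log k)}\mathrm{poly}(L)$, while Theorem 8 excludes only $2^{o(k)}\mathrm{poly}(L)$. We also do not know whether the $\log\log n$ term in the memory bound is needed.
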